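# On the best possible normal approximation for variations of the Gini index and welfare indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mergane, Lo and Kpanzou (2016) proved, for bounded incomes, that the variations between two dates of the empirical Gini index and of a poverty index are jointly asymptotically normal, and that their ratio is asymptotically normal. We determine how accurate such an approximation is, and how accurate it can be made. Incomes may have atoms and infinite variance. When the Gini index changes, we find the exact order of the error, up to a term $n^{-1/2}$, for every income law whose limiting variance is finite and positive. In particular, the rate $n^{-1/2}$ forces two moments of the incomes. We then introduce an explicit corrected estimator which reaches $n^{-1/2}$ with $5/3$ moments. With $\alpha\in(4/3,5/3]$ moments its error is $O(n^{2-3\alpha/2})$, and no estimator has a smaller order of error uniformly over natural moment classes. The exact order and the improved upper bound extend to the joint law with the usual poverty indices and to the ratio.

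## 1. INTRODUCTION AND MOTIVATION

This paper studies the error of the Gaussian approximation for the variation of the Gini index in a panel, alone and together with the variation of a poverty measure. We first review what is known, then describe the results.

Let $(X^{(1)},X^{(2)})$ be the nonnegative incomes of a household at two dates, with means $\mu(1),\mu(2)\in(0,\infty)$. We observe $n$ independent copies of this couple. At date $i$, the sample mean $\mu_n(i)$ and the order statistics $X^{(i)}_{j,n}$ give the empirical Gini index

$$GI_n(i)=\frac1{n\mu_n(i)}\sum_{j=1}^n\Big(\frac{2j-1}{n}-1\Big)X^{(i)}_{j,n}.$$

Let $J_n(i)$ be a poverty index, and let $\Delta$ denote the value at date 2 minus the value at date 1. Mergane, Lo and Kpanzou (2016) established the asymptotic normality of $\Delta GI_n$, of $(\Delta J_n,\Delta GI_n)$ and of $R_n=\Delta J_n/\Delta GI_n$. They assume continuous margins and bounded quantile functions, and they give no rate.

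At one date, normality under a second moment goes back to Hoeffding (1948); see also Davidson (2009) and Barrett and Donald (2009). Dufour and He (2025) treat differences of indices for overlapping samples. Fontanari, Taleb and Cirillo (2018) study infinite variance, and Beare and Kaji (2026) show that a second moment is necessary for root-$n$ tightness at one date. In a panel, however, the large incomes of the two dates may offset each other. The variation can then be asymptotically normal although neither index is.

For sums, the exact order of the error is known from the work of Ibragimov (1966), Osipov, Rozovskii and Hall; see Hall (1982). Hall and Wang (2004) and Wang and Weber (2006) extended that theory to Student's statistic and to $U$-statistics. Upper bounds for nonlinear statistics are due to Chen and Shao (2007), Pinelis and Molzon (2016) and Shao and Zhang (2022). The delta-method bounds of Pinelis and Molzon ask for three moments of the underlying vector to give the rate $n^{-1/2}$.

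Our first result (Theorem 1) is the exact order of the error when $\Delta GI\ne0$. It adds to the classical expression for sums a term produced by incomes of size $n^{3/4}$. This term is absent when $\Delta GI=0$ (Theorem 2).

Our main result (Theorem 3) is that the empirical variation can be improved, and by exactly how much. Define

$$\widetilde{\Delta GI}_n=\Delta GI_n\cdot\frac{\mu_n(1)\,\mu_n(2)}{\frac1{n(n-1)}\sum_{j\ne l}X^{(1)}_jX^{(2)}_l}.\tag{1.1}$$

This estimator has no tuning parameter and keeps the same limiting variance. It lowers from $2$ to $5/3$ the number of income moments needed for the rate $n^{-1/2}$. Its rate $n^{2-3\alpha/2}$ under $\alpha$ moments is minimax among all estimators.

Deleting diagonal terms is the idea behind $U$-statistics, where the exponent $5/3$ is well known (Friedrich, 1989; Koroljuk and Borovskich, 1994; see also Bentkus, Jing and Zhou, 2009). For its optimality there, see Bentkus, Götze and Zitikis (1994) and Jing, Liu, Wang and Zhou (2026). Those lower bounds concern a statistic of prescribed form. Ours holds for every function of the data.

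The notation is fixed below. Section 2 contains the representations and the general bounds. Section 3 applies them to the variation of the Gini index, and Section 4 to the joint law and the ratio. Section 5 comments on the scope of the results.

### 1.1. Notations and probability space

The Gini index and (1.1) do not depend on the monetary units. We therefore work with

$$X=X^{(1)}/\mu(1),\qquad Y=X^{(2)}/\mu(2),\qquad U=X-1,\qquad V=Y-1,$$

and denote by $F_1,F_2$ the distribution functions of $X,Y$. The probability space carries the observations $(X_j,Y_j)$ and Gaussian variables independent of them. For a function $f$ of $(X,Y)$, $f_j$ is its value at the $j$-th observation, and

$$\mathbb P_n(f)=\frac1n\sum_{j=1}^n f_j,\qquad \mathbb G_n(f)=\sqrt n\,(\mathbb P_n(f)-\mathbb Ef),\qquad u=\mathbb P_n(U),\quad v=\mathbb P_n(V).$$

A ratio with a null denominator is set to zero. Put

$$a_i=\int_0^\infty(1-F_i)^2\,dx=1-GI(i)\in(0,1],\qquad \theta=\Delta GI=a_1-a_2,\qquad k=a_1/a_2,$$

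$$m_1=2\int_0^X(1-F_1)\,dx-2a_1,\qquad m_2=2\int_0^Y(1-F_2)\,dx-2a_2,$$

$$D_0=a_2V-a_1U,\qquad D=D_0+m_1-m_2 .$$

The variables $m_i$ are centered and bounded by 2, and $D$ is the influence function of $\Delta GI$. Our standing hypothesis is

$$0<\sigma^2=\mathbb ED^2<\infty.\tag{H}$$

For a statistic $T$ in $\mathbb R^d$, let $\rho(T,\Sigma)$ be the supremum of $|\mathbb P(T\in\mathcal C)-\mathcal N(0,\Sigma)(\mathcal C)|$ over convex Borel sets $\mathcal C$. For $d=1$ it lies between the Kolmogorov distance and twice that distance. We write

$$T_n=\sqrt n(\Delta GI_n-\theta),\qquad \tilde T_n=\sqrt n(\widetilde{\Delta GI}_n-\theta),\qquad \rho_n=\rho(T_n,\sigma^2).$$

The rates are expressed through

$$\delta_n=\delta_n'+|\delta_n''|,\qquad \delta'_n=\mathbb E\Big[D^2\Big(1\wedge\frac{D^2}n\Big)\Big],\qquad \delta''_n=\frac{\mathbb E[D^3;|D|\le\sqrt n]}{\sqrt n},$$

$$\tau_n=1\wedge\Big\{n\,\mathbb E\Big[1\wedge\frac{X^2}{n^{3/2}}\Big]+\sqrt n\,\big(\mathbb E[X;X>n^{3/4}]\big)^2\Big\},$$

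$$\gamma_n=\frac1{\sqrt n}+\mathbb E\Big[X\Big(1\wedge\Big(\frac{|D|}{\sqrt n}+\frac Xn\Big)\Big)\Big],\qquad \chi_n=\frac{\mathbb E[|D|(X\wedge n)]}{\sqrt n}.$$

Here $\delta_n$ is the classical rate for sums. Splitting according to $|D|\le\sqrt n$ or to $X\le n$ gives

$$\delta_n\le2\,\mathbb E\Big[D^2\Big(1\wedge\frac{|D|}{\sqrt n}\Big)\Big],\qquad \chi_n\le\gamma_n+\delta_n,\qquad \gamma_n\le \frac1{\sqrt n}+\chi_n+\mathbb E\Big[X\Big(1\wedge \frac Xn\Big)\Big].\tag{1.2}$$

By dominated convergence, $\delta_n\to0$ and $\gamma_n\to0$. For the corrected estimator we use the condition

$$\tfrac43<\alpha\le\tfrac53,\qquad \mathbb EX^\alpha+\mathbb EY^\alpha+\mathbb E|D|^{3\alpha-2}<\infty,\tag{M$_\alpha$}$$

and we put $r_\alpha=3\alpha/2-2\in(0,1/2]$.

Unless stated otherwise, the positive constants $c,C$ may depend on the income law. They never depend on $n$ or on the convex set. The sign $\asymp$ means that the ratio stays between two such constants. We may take $n$ large in the proofs.

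## 2. The asymptotic behavior of the Gini statistics

### 2.1. Representations

Let $\phi$ be a bounded centered function of $(X,Y)$. Let $\lambda_i$ be the Lebesgue measure on $[0,\infty)$ plus a finite measure. The function $\phi$ and the finite measures serve only in Section 4, and are zero in Section 3. Define

$$\zeta=(m_1,m_2,D_0,\phi),\qquad \eta=\big(\zeta,\ \mathbf 1_{(X\le\cdot)}-F_1,\ \mathbf 1_{(Y\le\cdot)}-F_2\big).$$

Then $\eta$ is a centered element of the Hilbert space $\mathbb R^4\oplus L^2(\lambda_1)\oplus L^2(\lambda_2)$. It is bounded on each set $\{X+Y\le K\}$. Since $\int F_i(1-F_i)\,dx\le1$, we have $\mathbb E\|\eta\|^2<\infty$. Put

$$Q_n=\frac{1+\|\mathbb G_n(\eta)\|^2}{\sqrt n},\qquad B_n(f,h)=\frac{\sqrt n}{n(n-1)}\sum_{j\ne l}f_jh_l,\qquad B_n=B_n(U,V).$$

Note that $\mathbb EQ_n\le Cn^{-1/2}$.

**Lemma 1.** *There is $c_0\in(0,1/2]$ such that $\Omega_n=\{u\ge-c_0,\ \|\mathbb P_n(\eta)\|\le c_0\}$ satisfies $\mathbb P(\Omega_n^c)\le C/n$ and the following assertions hold on $\Omega_n$. Their constants, and $c_0$, depend only on a lower bound for $a_1\wedge a_2$.*

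*(a) If $\theta\ne0$ and $\epsilon=-\operatorname{sign}\theta$, then $\Delta GI_n/\theta>0$ and*

$$c\sqrt n(1\wedge u^2)-CQ_n\le\epsilon\,(T_n-\mathbb G_n(D))\le C\sqrt n(1\wedge u^2)+CQ_n.\tag{2.1}$$

*(b) If $\theta=0$, then*

$$T_n=\frac{\mathbb G_n(m_1-m_2)}{1+u}+\frac{\mathbb G_n(D_0)}{(1+u)^2}+O(Q_n).$$

*(c) For any $\theta$, if also $u\le c_0$ and $|B_n|\le c_0\sqrt n$, then*

$$\tilde T_n=\frac{(1+ku)\mathbb G_n(m_1)-(1+u)\mathbb G_n(m_2)+\mathbb G_n(D_0)-\theta B_n}{1+(1+k)u}+O\Big(Q_n+\frac{B_n^2}{\sqrt n}\Big).$$

*Proof.* Given $c_0$, choose $K$ with $\mathbb E(X\wedge K)\ge1-c_0/2$. Chebyshev's inequality for $\mathbb P_n(X\wedge K)$ and $\mathbb P_n(\eta)$ gives $\mathbb P(\Omega_n^c)\le C/n$.

Let $\mathbb F_{n,i}$ be the empirical distribution functions, $z=\mathbb P_n(D_0)$, and

$$e_i=\int_0^\infty(1-\mathbb F_{n,i})^2dx-a_i=\mathbb P_n(m_i)+\int_0^\infty(\mathbb F_{n,i}-F_i)^2dx.$$

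Then $\sqrt n\,e_i=\mathbb G_n(m_i)+O(Q_n)$, and $|e_i|+|z|\le3\|\mathbb P_n(\eta)\|$ on $\Omega_n$. Moreover

$$\Delta GI_n=\frac{a_1+e_1}{1+u}-\frac{a_2+e_2}{1+v},\qquad v=ku+\frac z{a_2}.$$

For small $c_0$, the numbers $1+u$, $1+ku$ and $1+v$ are at least $1/2$ on $\Omega_n$. Expanding in $(e_2,z)$ gives, uniformly in $u\ge-c_0$,

$$T_n=-\frac{\sqrt n\,k\theta u^2}{(1+u)(1+ku)}+\frac{\mathbb G_n(m_1)}{1+u}-\frac{\mathbb G_n(m_2)}{1+ku}+\frac{\mathbb G_n(D_0)}{(1+ku)^2}+O(Q_n).$$

This proves (b).

If $\theta\ne0$, the first term has sign $\epsilon$ and size $\asymp|\theta|\sqrt n(1\wedge u^2)$. The sum of the next three terms differs from $\mathbb G_n(D)$ by at most

$$C(1\wedge|u|)\|\mathbb G_n(\eta)\|\le t\sqrt n(1\wedge u^2)+C^2Q_n/t\qquad(t>0).$$

Taking for $t$ a small multiple of $|\theta|$ gives (2.1). Next,

$$(1+u)(1+v)\Delta GI_n=\theta(1+(1+k)u)+O(c_0(1+|u|)).$$

Since $1+(1+k)u\ge(1+|u|)/2$ for small $c_0$, the sign assertion follows once $c_0$ is small compared with $|\theta|$. In (a) alone, $c_0$ and the constants thus depend on $\theta$ as well.

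Finally, the denominator in (1.1) is $1+u+v+B_n/\sqrt n$ in our units, so that

$$\tilde T_n=\frac{\sqrt n\,e_1(1+v)-\sqrt n\,e_2(1+u)+\mathbb G_n(D_0)-\theta B_n}{1+u+v+B_n/\sqrt n}.$$

Replacing $v$ by $ku$ and deleting $B_n/\sqrt n$ from the denominator costs $O\big((\|\mathbb G_n(\eta)\|+|B_n|)^2/\sqrt n\big)$. This gives (c). $\square$

### 2.2. Estimates for sums

Call a smooth function $\Psi(s,w)$, with $s$ a vector and $w$ real, *regular* if

$$|\partial_w^l\nabla_s^j\Psi(s,w)|\le C(1+|s|)^l,\qquad 0\le l\le2,\quad 0\le j\le4.$$

Parts (a) and (b) of the next lemma use Lindeberg's replacement method.

**Lemma 2.** *Let $\xi,U',V'$ be centered functions of $(X,Y)$, with $\xi$ vector valued. Suppose that $\xi-De$, $U'-X$ and $V'-Y$ are bounded, for a fixed vector $e$. Let $N$ be centered Gaussian with the covariance of $\xi$, let $u'=\mathbb P_n(U')$, and let $\Psi$ be regular.*

*(a) For bounded smooth $f$,*

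$$|\mathbb Ef(\mathbb G_n(\xi))-\mathbb Ef(N)|\le C(\delta_n+n^{-1/2})\max_{2\le j\le4}\|\nabla^jf\|_\infty.$$

*(b) We have $\mathbb E(|u'|\wedge u'^2)\le C\gamma_n$, and*

$$|\mathbb E\Psi(\mathbb G_n(\xi),u')-\mathbb E\Psi(N,u')|\le C(n^{-1/2}+\delta_n+\chi_n),\tag{2.2}$$

$$|\mathbb E\Psi(\mathbb G_n(\xi),u')-\mathbb E\Psi(N,0)|\le C(\delta_n+\gamma_n).\tag{2.3}$$

*(c) Under (M$_\alpha$), with $B'=B_n(U',V')$,*

$$\delta_n+\gamma_n+\mathbb E|B'|^\alpha+\big|\mathbb E[B'\,\Psi(\mathbb G_n(\xi),u')]\big|\le Cn^{-r_\alpha}.$$

*Proof.* (a) Normalize the maximum to 1. Expand $f(s+\xi/\sqrt n)$ to order three on $E=\{|D|\le\sqrt n\}$ and to order two on $E^c$. Uniformly in $s$, the quantity $n|\mathbb Ef(s+\xi/\sqrt n)-\mathbb Ef(s+N/\sqrt n)|$ is at most

$$C\Big(\mathbb E[|\xi|^2;E^c]+\frac{|\mathbb E[\xi^{\otimes3};E]|}{\sqrt n}+\frac{1+\mathbb E[|\xi|^4;E]}n\Big).$$

By (H), $\mathbb E[\xi^{\otimes3};E]=\mathbb E[D^3;E]\,e^{\otimes3}+O(1)$. So the bound is at most $C(\delta_n+n^{-1/2})$. Replacing the summands one at a time by Gaussian vectors proves (a).

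(b) Make the same replacements while leaving $u'$ unchanged. At step $j$, let $(s,w)$ be the contribution of the other indices to the two arguments. It is independent of the variables of index $j$, and $\mathbb E|s|\le C$. We have

$$|\Psi(s+x,w+y)-\Psi(s,w+y)-\Psi(s+x,w)+\Psi(s,w)|\le C(1+|s|)\,|x|\,(1\wedge|y|).$$

To see this, use $\nabla_s\Psi$ if $|y|\ge1$, use $\partial_w\nabla_s\Psi$ if $|x|,|y|\le1$, and use $\partial_w\Psi$ if $|y|<1<|x|$.

Apply this inequality with $y=U'_j/n$, and with $x=\xi_j/\sqrt n$ or its independent Gaussian substitute. Each step is then reduced to a step of (a) for $\Psi(\cdot,w)$. The total extra cost is at most

$$Cn^{-1/2}\big(\mathbb E[|\xi|(n\wedge|U'|)]+\mathbb E|N|\,\mathbb E|U'|\big)\le C(\chi_n+n^{-1/2}),$$

which proves (2.2).

Write $u'=u_1+u_2$, where $u_1,u_2$ are the centered empirical means of $U'\mathbf 1_{(X\le n)}$ and $U'\mathbf 1_{(X>n)}$. Then

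$$\mathbb E(|u'|\wedge u'^2)\le4\mathbb Eu_1^2+2\mathbb E|u_2|\le C\gamma_n.$$

The function $w\mapsto\mathbb E\Psi(N,w)$ has two bounded derivatives and $\mathbb Eu'=0$. Hence (2.3) follows from Taylor's formula, (2.2) and (1.2).

(c) By (1.2), $\delta_n\le2n^{-r_\alpha}\mathbb E|D|^{3\alpha-2}$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum d_l|^\alpha\le2\sum\mathbb E|d_l|^\alpha$ for martingale differences and $1\le\alpha\le2$. Applying it twice to $\sum_lV'_l\sum_{j<l}U'_j$, and to the symmetric sum, gives $\mathbb E|B'|^\alpha\le Cn^{2-3\alpha/2}$.

Put $\kappa=\frac32(\alpha-1)=\frac12+r_\alpha\le1$ and

$$\omega=(|\xi|/\sqrt n)^\kappa+(|U'|/n)^{\alpha-1}.$$

Since $\kappa\alpha/(\alpha-1)=3\alpha/2\le3\alpha-2$, Hölder's inequality yields

$$\mathbb E[(|U'|+|V'|)\,\omega]\le C(n^{-\kappa/2}+n^{1-\alpha})\le Cn^{-\kappa/2}.\tag{2.4}$$

The same computation with $X$ and $D$ gives $\gamma_n\le Cn^{-\kappa/2}\le Cn^{-r_\alpha}$.

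For the last term, let $h_j=(x_j,y_j)=(\xi_j/\sqrt n,U'_j/n)$ and $h=(s,w)=\sum_{j\ge3}h_j$. By symmetry, independence and centering,

$$\mathbb E[B'\Psi(\mathbb G_n(\xi),u')]=\sqrt n\,\mathbb E[U'_1V'_2\,\Pi],$$

where $\Pi=\Psi(h+h_1+h_2)-\Psi(h+h_1)-\Psi(h+h_2)+\Psi(h)$. We claim that

$$|\Pi|\le C(1+|s|)^2\omega_1\omega_2.$$

We have $\omega_j\ge c(1\wedge|h_j|)$. If both $|h_j|\le1$, the claim follows from the bounds on second derivatives. If both exceed 1, it follows from the boundedness of $\Psi$. If $|h_1|>1\ge|h_2|$, then

$$|\Pi|\le C\Big(|x_2|+1\wedge\big\{(1+|s|)(1+|x_1|)|y_2|\big\}\Big)\le C(1+|s|)(1+|x_1|)^{\kappa}\omega_2,$$

because $1\wedge t\le t^{\alpha-1}$ and $\alpha-1\le\kappa$. In this case $(1+|x_1|)^\kappa\le C\omega_1$. The remaining case is symmetric, so the claim holds.

By independence and (2.4), the last term is at most $C\sqrt n\,n^{-\kappa}=Cn^{-r_\alpha}$. $\square$

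**Lemma 3.** *Let $W=n^{1/4}u$ and $t_n=\mathbb E(1\wedge W^2)$. Let $L$ be a centered function of $(X,Y)$ with $L-D$ bounded. Then*

$$t_n\le2\tau_n,\qquad \tau_n\le C(t_n+n^{-1/2}),\qquad \mathbb E[\mathbb G_n(L)^2(1\wedge W^2)]\le C(\tau_n+\delta_n).$$

*Proof.* Put $b=n^{3/4}$, $q=n\mathbb E(1\wedge X^2/b^2)$ and $m=n^{1/4}\mathbb E[X;X>b]$, so that $\tau_n=1\wedge(q+m^2)$. Let

$$w=\frac{X\mathbf 1_{(X\le b)}-\mathbb E[X;X\le b]}b,\qquad W_0=\sum_jw_j,\qquad \nu=\#\{j:X_j>b\}.$$

Then $\mathbb EW_0^2+\mathbb E\nu\le q$, and $W=W_0-m$ when $\nu=0$. Hence

$$1\wedge W^2\le\nu+2W_0^2+2m^2,\qquad 1\wedge m^2\le\nu+2W_0^2+2(1\wedge W^2).\tag{2.5}$$

This gives the first assertion.

For the second, it suffices by (2.5) to show that $q\le C(t_n+n^{-1/2})$ when $t_n\le1/8$. Let $X^*,W^*$ be independent copies of $X,W$, and let $h(y)=\mathbb E[1-\cos(y(X-X^*)/b)]\in[0,1]$. For $0\le y\le1$,

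$$1-e^{-nh(y)}\le1-(1-h(y))^n=\mathbb E[1-\cos y(W-W^*)]\le4t_n.$$

So $nh(y)\le8t_n$. Integrating over $y$ gives $n\mathbb E[1\wedge(X-X^*)^2/b^2]\le Ct_n$. Now $\mathbb P(X^*\le2)\ge1/2$, and $|X-X^*|\ge X/2$ when $X\ge4$ and $X^*\le2$. Therefore $q\le Ct_n+16n^{-1/2}$.

For the third assertion, expanding the squares gives

$$\mathbb E[\mathbb G_n(L)^2(\nu+W_0^2)]\le\mathbb E[L^2(\mathbf 1_{(X>b)}+w^2)]+3q\,\mathbb EL^2\le C(q+\delta_n).$$

Here we used $|w|\le1$ and $L^2\le Cn+CD^2\mathbf 1_{(|D|>\sqrt n)}$. We conclude by (2.5) if $\tau_n<1$, and by the trivial bound $\mathbb EL^2$ otherwise. $\square$

### 2.3. Upper bounds

We use the following result of Shao and Zhang (2022, Corollary 2.2). Let $T\in\mathbb R^d$ be a function of independent observations. Let $S=\sum\xi_j$, where $\xi_j$ is a centered function of the $j$-th observation and $\operatorname{Cov}S=I_d$. Suppose that $\mathcal R\ge|T-S|\mathbf 1_O$ for an event $O$, and that $\mathcal R^{(j)}$ does not depend on the $j$-th observation. Then

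$$\rho(T,I_d)\le259\sqrt d\sum_j\mathbb E|\xi_j|^3+2\mathbb E[|S|\mathcal R]+2\sum_j\mathbb E[|\xi_j|\,|\mathcal R-\mathcal R^{(j)}|]+\mathbb P(O^c).\tag{2.6}$$

We apply (2.6) only to the households with moderate incomes, through the classical device of splitting a law into a mixture. This turns the indicator of a convex set into a smooth function of the remaining data.

**Lemma 4.** *Let $T$ be a statistic in $\mathbb R^d$. Let the $d\times4$ matrix $\Lambda(w)$ and the vector $g(w)$ be smooth near $0$, with $\Sigma=\operatorname{Cov}(\Lambda(0)\zeta)$ nonsingular. Fix $c_1>0$ and let $E_0=\{|u|\le c_1,\ \|\mathbb P_n(\eta)\|\le c_1\}$.*

*(i) If $T=\Lambda(0)\mathbb G_n(\zeta)+O(Q_n+\sqrt n\,u^2)$ on $E_0$, then $\rho(T,\Sigma)\le C(n^{-1/2}+\delta_n+\tau_n)$.*

*(ii) If $T=\Lambda(u)\mathbb G_n(\zeta)+O(Q_n)$ on $E_0$, then $\rho(T,\Sigma)\le C(\delta_n+\gamma_n)$.*

*(iii) If (M$_\alpha$) holds and $T=\Lambda(u)\mathbb G_n(\zeta)+g(u)B_n+O(Q_n+B_n^2/\sqrt n)$ on $E_0\cap\{|B_n|\le c_1\sqrt n\}$, then $\rho(T,\Sigma)\le Cn^{-r_\alpha}$.*

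*Proof.* Take $g=0$ in (i) and (ii), and take $\Lambda$ constant in (i).

*Step 1: splitting.* Let $A=\{X+Y\le K_1\}$ and $p=\mathbb P(A)$. For centered $f$, write

$$f^\flat=(f-\mathbb E[f\mid A])\mathbf 1_A,\qquad f^\sharp=f-f^\flat.$$

The vectors $\zeta^\flat$ and $\zeta^\sharp$ are uncorrelated. If $p\ge1/2$, then

$$\mathbb E|\zeta^\sharp|^2\le2\,\mathbb E[|\zeta|^2;A^c].\tag{2.7}$$

Put

$$L_w=\Lambda(w)\zeta^\flat+w\,g(w)(V^\flat+kU^\flat).$$

By (2.7) we may fix $K_1$ large, and then $c_2>0$ small, so that $p\ge 1/2$ and $\operatorname{Cov}L_w\ge\Sigma/4$ for $|w|\le c_2$.

Let $I$ be the set of indices whose observation falls in $A$. Let $\mathcal S$ be the $\sigma$-field generated by $I$ and by the observations outside $I$. Every $f_j^\sharp$ is $\mathcal S$-measurable. Given $\mathcal S$, the observations in $I$ are independent, and $\eta^\flat_j,U_j^\flat,V_j^\flat$ are bounded and centered. Set $u^\sharp=\mathbb P_n(U^\sharp)$, $B^\sharp=B_n(U^\sharp,V^\sharp)$ and

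$$\Xi=\|\mathbb G_n(\eta^\flat)\|^2+\mathbb G_n(U^\flat)^2,\qquad \Gamma=1+\|\mathbb G_n(\eta^\sharp)\|^2+\Gamma_0,$$

where $\Gamma_0$ is $n(u^\sharp)^2$ in (i), $0$ in (ii), and $(B^\sharp)^2$ in (iii). Define

$$E_1=\{|I|\ge np/2,\ |u^\sharp|\le c_2,\ \Gamma\le c_2^2n\}\in\mathcal S,\qquad O=\{\Xi\le c_2^2n\}.$$

For centered $f,h$,

$$B_n(f,h)=\frac n{n-1}\Big(\mathbb P_n(f)\,\mathbb G_n(h)-\frac{\mathbb P_n(fh)}{\sqrt n}\Big).$$

The products $U^\sharp V^\flat$, $U^\flat V^\sharp$ and $U^\flat V^\flat$ are bounded, and $V=kU+D_0/a_2$. Hence, on $E_1$,

$$B_n=B^\sharp+u^\sharp\,\mathbb G_n(V^\flat+kU^\flat)+O\big((\Gamma+\Xi)/\sqrt n\big).$$

In case (iii) this gives $B_n^2\le C(\Gamma+\Xi)$ on $E_1\cap O$. So, for small $c_2$, the assumed representation is valid on $E_1\cap O$ in all three cases. Since $|u-u^\sharp|\le(\Xi/n)^{1/2}$, it becomes

$$\big|T-\Lambda(w)\mathbb G_n(\zeta^\sharp)-g(w)B^\sharp-\mathbb G_n(L_w)\big|\le\mathcal R:=C\,\frac{\Gamma+\Xi}{\sqrt n},\qquad w=u^\sharp.$$

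*Step 2: conditional approximation.* Work given $\mathcal S$, on $E_1$. The sum $\mathbb G_n(L_w)$ has summands bounded by $C/\sqrt n$. Its covariance is $\frac{|I|}{np}\operatorname{Cov}L_w\ge\Sigma/8$.

Let $\mathcal R^{(j)}$ be obtained by deleting the $j$-th summand from the sums in $\Xi$. Then

$$\mathbb E[\Xi^2\mid\mathcal S]\le C,\qquad |\mathcal R-\mathcal R^{(j)}|\le C(1+\Xi^{1/2})/n.$$

After standardization, each of the four terms in (2.6) is therefore at most $C\Gamma/\sqrt n$. Replacing the factor $|I|/(np)$ by 1 changes the Gaussian law by at most $C\big||I|/(np)-1\big|$ in total variation. The mean of this quantity is $O(n^{-1/2})$.

Let $N_w\sim\mathcal N(0,\operatorname{Cov}L_w)$. In (ii) and (iii), let $\vartheta$ be a smooth function with values in $[0,1]$, equal to 1 on $[-c_2/2,c_2/2]$ and supported in $(-c_2,c_2)$. In (i), let $\vartheta=1$. For a convex set $\mathcal C$, put

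$$\Psi(s,w,y)=\vartheta(w)\,\mathbb P\big(\Lambda(w)s+g(w)y+N_w\in\mathcal C\big).$$

Taking expectations, and using $\mathbb P(|I|<np/2)\le C/n$ and $\Gamma\ge1$, we get

$$\big|\mathbb P(T\in\mathcal C)-\mathbb E\Psi(\mathbb G_n(\zeta^\sharp),u^\sharp,B^\sharp)\big|\le C\,\mathbb E\Big(1\wedge\frac\Gamma{\sqrt n}\Big)+C\,\mathbb P\big(|u^\sharp|>c_2/2\big).\tag{2.8}$$

*Step 3: the smooth function.* The derivatives of a Gaussian density with respect to its mean and covariance are bounded in $L^1$, as long as the covariance stays in a compact set of positive definite matrices. By the chain rule, $\Psi(\cdot,\cdot,0)$ and $\partial_y\Psi(\cdot,\cdot,0)$ are regular, and $\partial_y\Psi$ and $\partial_y^2\Psi$ are bounded. All these bounds are uniform in $\mathcal C$. Also, if $N\sim\mathcal N(0,\operatorname{Cov}\zeta^\sharp)$, then

$$\mathbb E\Psi(N,0,0)=\mathcal N(0,\Sigma)(\mathcal C).$$

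We now apply Lemma 2 with $(\xi,U',V')=(\zeta^\sharp,U^\sharp,V^\sharp)$.

In (i), the right side of (2.8) is at most $C(n^{-1/2}+t_n)$, because $\mathbb E(u-u^\sharp)^2\le C/n$. The function $\Psi$ depends on $s$ only, and Lemmas 2(a) and 3 conclude.

In (ii), the right side is at most $C\gamma_n$ by Lemma 2(b), and (2.3) concludes.

In (iii), the right side is at most $C(\gamma_n+\mathbb E|B^\sharp|^\alpha)$. Since $|y|\wedge y^2\le|y|^\alpha$,

$$\Psi(s,w,y)=\Psi(s,w,0)+y\,\partial_y\Psi(s,w,0)+O(|y|^\alpha).$$

Apply (2.3) to the first term, and Lemma 2(c) to all resulting errors and to the other two terms. $\square$

### 2.4. Lower bounds

Let $\mathcal F$ be the class of real $C^1$ functions with $|f'(x)|\le(1+x^2)^{-1}$. For a real statistic $T$, put

$$\varrho(T,s^2)=\sup_{f\in\mathcal F}|\mathbb Ef(T)-\mathbb Ef(N)|,\qquad N\sim\mathcal N(0,s^2).$$

Integration by parts gives $\varrho\le\pi\rho$. The next lemma shows that the errors due to the linear and the quadratic parts cannot cancel.

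**Lemma 5.** *Let $L$ be a centered function of $(X,Y)$, with $L-D$ bounded and $s^2=\mathbb EL^2>0$. Suppose that (2.1) holds on $\Omega_n$ with $(T,L)$ in place of $(T_n,D)$. Then*

$$\delta_n+\tau_n\le C\big(\varrho(T,s^2)+n^{-1/2}\big).$$

*Proof.* Write $S=\mathbb G_n(L)$ and $\varrho=\varrho(T,s^2)$. We may take $c\le1$ in (2.1).

*Step 1: the quadratic part.* For $M\ge1$ let $f_M(x)=M\arctan(x/M)$. This function is odd, increasing and 1-Lipschitz, and $f'_M\ge1/5$ on $[-2M,2M]$. So, on $\Omega_n$,

$$f_M(\epsilon T)-f_M(\epsilon S)\ge\frac c5(1\wedge W^2)\mathbf 1_{(|S|\le M)}-CQ_n.$$

Off $\Omega_n$, the left side is at least $-\pi M$.

We have $f_M/M^2\in\mathcal F$, and the derivatives of $f_M$ of orders 2 to 4 are $O(1/M)$. By Lemma 2(a), the mean of the left side is at most $M^2\varrho+C(\delta_n+n^{-1/2})/M$. Using $\mathbf 1_{(|S|\le M)}\ge1-S^2/M^2$ and Lemma 3, we obtain

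$$\tau_n\le C\Big(M^2\varrho+\frac M{\sqrt n}+\frac{\delta_n+\tau_n}M\Big),\tag{2.9}$$

where $C$ does not depend on $M$.

*Step 2: the linear part.* This step is the leading-term argument for sums (Hall, 1982). With $\ell=L/\sqrt n$ and $1\le y\le2$, let

$$\psi_n(y)=n\,\mathbb E\big[e^{iy\ell}-1-iy\ell+y^2\ell^2/2\big].$$

We have $\cos x-1+x^2/2\asymp x^2\wedge x^4$. Expanding the sine on $\{|D|\le\sqrt n\}$ as well, we get

$$c\,\delta'_n-C/n\le\operatorname{Re}\psi_n(y)\le C(\delta'_n+1/n),\qquad \operatorname{Im}\psi_n(y)=-\frac{y^3}6\delta''_n+O(\delta'_n+n^{-1/2}).$$

Consequently

$$\mathbb Ee^{iyS}=\Big(1+\frac{\psi_n(y)-s^2y^2/2}n\Big)^n=e^{-s^2y^2/2}(1+\psi_n(y))+O(\delta_n^2+1/n).$$

Integrate against a smooth probability density supported in $[1,2]$. The real and imaginary parts of its Fourier transform are constant multiples of elements of $\mathcal F$. Taking real parts bounds $\delta_n'$, and taking imaginary parts then bounds $|\delta_n''|$. This gives

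$$\delta_n\le C\big(\varrho(S,s^2)+\delta_n^2+n^{-1/2}\big).$$

The term $\delta_n^2$ can be absorbed, since $\delta_n\to0$. By (2.1) and Lemma 3, $\varrho(S,s^2)\le\varrho+C(\tau_n+n^{-1/2})$. Thus $\delta_n\le C(\varrho+\tau_n+n^{-1/2})$. Combining this with (2.9), for a large fixed $M$, ends the proof. $\square$

## 3. Rates for the variation of the Gini index between two dates

### 3.1. The empirical variation

**Theorem 1.** *Assume (H) and $\Delta GI\ne0$. Then*

$$\rho_n+n^{-1/2}\asymp\delta_n+\tau_n+n^{-1/2}.$$

*In particular:*

*(a) For $0<r<1/2$, $\rho_n=O(n^{-r})$ if and only if $\mathbb P(|D|>x)=O(x^{-2-2r})$ and $\mathbb P(X>x)=O(x^{-4(1+r)/3})$.*

*(b) $\rho_n=O(n^{-1/2})$ if and only if $\mathbb EX^2<\infty$, $\mathbb P(|D|>x)=O(x^{-3})$ and $\mathbb E[D^3;|D|\le x]=O(1)$.*

*Proof.* The upper bound follows from Lemmas 1(a) and 4(i). The lower bound is Lemma 5 with $L=D$.

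For the necessity in (a) and (b), use

$$\delta_n\ge n\mathbb P(|D|>\sqrt n)+|\delta_n''|,\qquad \tau_n\ge1\wedge\frac{\mathbb E(X^2\wedge n^{3/2})}{\sqrt n}\ge1\wedge n\mathbb P(X>n^{3/4}).$$

For the sufficiency in (a), integrate the tail bounds in (1.2) and in the definition of $\tau_n$. In (b), the two conditions on $D$ give $\delta_n=O(n^{-1/2})$, and $\mathbb EX^2<\infty$ gives $\tau_n=O(n^{-1/2})$. $\square$

**Theorem 2.** *Assume (H) and $\Delta GI=0$. Then $\rho_n\le C(\delta_n+\gamma_n)\to0$. If moreover $\mathbb E|D|^3<\infty$, then:*

*(a) $\mathbb EX^{3/2}<\infty$ implies $\rho_n=O(n^{-1/2})$.*

*(b) For $0<r<1/2$, $\rho_n=O(n^{-r})$ if and only if $\mathbb P(X>x)=O(x^{-1-r})$. If $\mathbb P(X>x)\asymp x^{-1-r}$, then $\rho_n\asymp n^{-r}$.*

*Proof.* Define $\Lambda(w)$ by

$$\Lambda(w)\zeta=\frac{m_1-m_2}{1+w}+\frac{D_0}{(1+w)^2}.$$

Lemmas 1(b) and 4(ii) give the upper bound.

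For a lower bound, let $f(x)=x^2e^{-x^2/\sigma^2}$. Its mean under $\mathcal N(0,t)$ is $h(t)=t(1+2t/\sigma^2)^{-3/2}$, which is largest at $t=\sigma^2$. Let $\vartheta$ be smooth with values in $[0,1]$, null on $(-\infty,-3/4]$ and equal to 1 on $[-1/2,\infty)$. The function $\vartheta(w)f(\Lambda(w)s)$ is regular. With $t(w)=\operatorname{Var}(\Lambda(w)\zeta)$, Lemma 1(b) and (2.2) give

$$\mathbb E\big[h(\sigma^2)-\vartheta(u)h(t(u))\big]\le C(\rho_n+n^{-1/2}+\delta_n+\chi_n).$$

The integrand is nonnegative. Since $t(w)\to0$ as $w\to\infty$, there is $K\ge1$ such that it exceeds $h(\sigma^2)/2$ whenever $u\ge K-1$. This happens as soon as one $X_j$ exceeds $Kn$. As $n\mathbb P(X>Kn)\le1$, that event has probability at least $n\mathbb P(X>Kn)/2$. Therefore

$$n\,\mathbb P(X>Kn)\le C(\rho_n+n^{-1/2}+\delta_n+\chi_n).\tag{3.1}$$

Now let $\mathbb E|D|^3<\infty$. Then $\delta_n=O(n^{-1/2})$, and Hölder's inequality gives

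$$\chi_n\le Cn^{-1/2}\big(\mathbb E(X\wedge n)^{3/2}\big)^{2/3}.$$

With (1.2), this proves (a).

If $\mathbb P(X>x)=O(x^{-1-q})$ with $0\le q<1/2$, then $\chi_n=O(n^{-1/6-2q/3})=o(n^{-q})$. For $q=r$, this gives the sufficiency in (b) by (1.2), and the last assertion by (3.1).

Conversely, let $\rho_n=O(n^{-r})$. The tail bound holds for $q=0$. By (3.1), if it holds for $q$, it holds for $r\wedge(1/6+2q/3)$. The iterates of $q\mapsto1/6+2q/3$ tend to $1/2$, so $r$ is reached in finitely many steps. $\square$

### 3.2. The corrected variation and its optimality

Let $\mathcal P(\alpha,\beta,K)$ be the set of laws $P$ of nonnegative couples with finite positive means such that

$$\mathbb EX^\alpha+\mathbb EY^\alpha+\mathbb E|D|^\beta\le K,\qquad \sigma\ge1/K.$$

Here $X,Y,D,\sigma$ are those attached to $P$. We write $\rho_P$ for the distance computed under $P$. We can now state the main theorem.

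**Theorem 3.** *Let $4/3<\alpha\le5/3$, $\beta\ge3\alpha-2$, and $\mathcal P=\mathcal P(\alpha,\beta,K)$.*

*(a) There is a constant $C$, depending only on $(\alpha,\beta,K)$, such that for all $n\ge2$,*

$$\sup_{P\in\mathcal P}\rho_P\Big(\sqrt n\big(\widetilde{\Delta GI}_n-\theta(P)\big),\ \sigma^2(P)\Big)\le C\,n^{2-3\alpha/2}.$$

*(b) If also $\beta\le\alpha/(2-\alpha)$ and $K$ exceeds an absolute constant, then for all large $n$,*

$$\inf_{\hat\theta_n}\ \sup_{P\in\mathcal P}\rho_P\Big(\sqrt n\big(\hat\theta_n-\theta(P)\big),\ \sigma^2(P)\Big)\ge\frac{n^{2-3\alpha/2}}{2\cdot4^\alpha},$$

*where the infimum runs over all estimators.*

The range of $\beta$ in (b) is never empty, since $\alpha-(3\alpha-2)(2-\alpha)=(3\alpha-4)(\alpha-1)>0$. It contains $\beta=3$ for $3/2\le\alpha\le5/3$. So, with three moments of the influence function, $5/3$ moments of the incomes give the uniform rate $n^{-1/2}$, and no estimator achieves it with fewer.

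*Proof.* (a) By Lemma 1(c), Lemma 4(iii) applies with

$$\Lambda(w)\zeta=\frac{(1+kw)m_1-(1+w)m_2+D_0}{1+(1+k)w},\qquad g(w)=\frac{-\theta}{1+(1+k)w}.$$

Here $\Lambda(0)\zeta=D$, so the bound holds for each $P$.

It remains to check uniformity. In Lemmas 1(c), 2 and 4(iii), the constants depend on $P$ only through the moments in (M$_\alpha$), lower bounds for $\sigma,a_1,a_2$, and the level $K_1$. We have

$$a_1\ge\tfrac12\mathbb P(X>\tfrac12)^2,\qquad \tfrac12\le\mathbb E[X;X>\tfrac12]\le K^{1/\alpha}\,\mathbb P(X>\tfrac12)^{1-1/\alpha},$$

and likewise for $a_2$. Also $\mathbb P(A^c)\le2/K_1$. By Hölder's inequality, the right side of (2.7) is then at most $CK_1^{-(1-2/\beta)}$ on $\mathcal P$. Since $\beta>2$, a single $K_1$ serves for the whole class.

(b) We follow the spirit of Le Cam's two-point method, but with three laws and a second difference.

Under $P_0$, let $X^{(2)}=1$, and let $X^{(1)}$ be $0$ or $2$ with equal probabilities. Then $\theta(P_0)=-1/2$, $D=\pm1/2$ and $\sigma(P_0)=1/2$. Put

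$$x=2n^{3/4},\qquad p_0=x^{-\alpha},\qquad \varepsilon=np_0=2^{-\alpha}n^{1-3\alpha/4}\to0.$$

For $0\le p\le2p_0$, let $P_p$ be the mixture of $P_0$, with weight $1-p$, and of the point mass at $(2x,x)$, with weight $p$. Write $t=px$, which tends to 0. All implied constants below are absolute.

Under $P_p$ we have $\mu(1)=1+2t-p$ and $\mu(2)=1+t-p$. The integrals of the squared survival functions of $X^{(1)}$ and $X^{(2)}$ are $(1+p)^2/2+2(x-1)p^2$ and $1+(x-1)p^2$. Hence

$$a_1=\frac1{2(1+2t)}+O(p),\qquad a_2=\frac1{1+t}+O(p),\qquad \theta(P_p)=-\frac12+t^2+O(t^3+p).\tag{3.2}$$

At the two old atoms, $D=\pm1/2+o(1)$. At the new atom,

$$D=x\Big(\frac{a_2}{\mu(2)}-\frac{2a_1}{\mu(1)}\Big)+O(1)=O(xt+1)=O(x^{2-\alpha}).$$

The new atom thus contributes $O(x^{\beta(2-\alpha)-\alpha})=O(1)$ to $\mathbb E|D|^\beta$, and $O(x^{4-3\alpha})=o(1)$ to $\mathbb ED^2$. Moreover $\mathbb EX^\alpha+\mathbb EY^\alpha=O(1)$. So $P_p\in\mathcal P$ for large $n$, and $\sigma(P_p)\to1/2$.

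We have $p_0x^2\to\infty$ and $\sqrt n(p_0x)^2=4\varepsilon^2$. By (3.2), for $j=0,1,2$,

$$z_j:=\frac{\sqrt n\,(\theta(P_{jp_0})+1/2)}{\sigma(P_{jp_0})}=8j^2\varepsilon^2(1+o(1)).$$

Fix an estimator $\hat\theta_n$ and let $\rho^*$ be its worst error over $\mathcal P$. Let $h(p)$ be the probability of $\{\hat\theta_n\le-1/2\}$ under $P_p^{\otimes n}$. The derivative of $P_p$ in $p$ is a fixed signed measure of total variation norm 2. Therefore $|h''|\le4n(n-1)$, and

$$|h(2p_0)-2h(p_0)+h(0)|\le4\varepsilon^2.$$

On the other hand, $|h(jp_0)-\Phi(-z_j)|\le\rho^*$, where $\Phi$ is the standard normal distribution function. For large $n$,

$$|\Phi(-z_2)-2\Phi(-z_1)+\Phi(-z_0)|=\frac{16+o(1)}{\sqrt{2\pi}}\,\varepsilon^2\ge6\varepsilon^2 .$$

Hence $4\rho^*\ge2\varepsilon^2$, which is the announced bound. $\square$

**Examples.** Let $\mathbb P(X>x)=(1+x/(q-1))^{-q}$, a Pareto law of mean 1 and tail index $q>1$.

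First let $Y=(1-1/q)X+1/q$. This is the income after a flat tax returned as a lump sum. Then $a_1=(q-1)/(2q-1)$ and $a_2=q/(2q-1)$, so $\theta\ne0$. Also $D_0=0$, and $D=m_1/q$ is bounded and not constant. Theorems 1 and 3 give the following errors, where $\varepsilon>0$ is arbitrary.

| Tail index | $\Delta GI_n$ | $\widetilde{\Delta GI}_n$ |
|---|---|---|
| $4/3<q\le5/3$ | $\asymp n^{1-3q/4}$ | $O(n^{2-3q/2+\varepsilon})$ |
| $5/3<q<2$ | $\asymp n^{1-3q/4}$ | $O(n^{-1/2})$ |
| $q=2$ | $\asymp n^{-1/2}\log n$ | $O(n^{-1/2})$ |

Next let $Y=X$ when $X>1$, and otherwise draw $Y$ afresh from the law of $X$ given $X\le1$. Then $\theta=0$, and $D$ is bounded and not constant. Theorem 2 gives $\rho_n\asymp n^{1-q}$ for $1<q<3/2$, and $\rho_n=O(n^{-1/2})$ for $q>3/2$.

## 4. Mutual influence with the poverty indices

### 4.1. A reminder on the poverty indices

We consider the following indices of the type of the General Poverty Index (Lo, 2012). Their form is preserved by a change of monetary unit. At a given date, let $F$ be the income distribution function and $Z$ the poverty line, with $F(Z)>0$. Let $q_n$ be the number of sampled incomes not exceeding $Z$. We assume that

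$$J_n=\sum_{j=1}^{q_n}w_{n,j}\,\nu([X_{j,n},Z]),\qquad \sum_{l\le j}w_{n,l}=H\Big(\frac jn,\frac{q_n}n\Big)+O\Big(\frac1n\Big),\tag{P}$$

uniformly in $0\le j\le q_n\le n$. Here $\nu$ is a finite measure on $[0,Z]$. The function $H$ is bounded on $\{0\le s\le p\le1\}$, and is $C^2$ with bounded derivatives on each part $\{p\ge p_0\}$, $p_0>0$. The exact index is

$$J=\int H(F(y),F(Z))\,\nu(dy).$$

The objects $Z,\nu,H$ may depend on the date.

Every nonnegative power of the poverty gap $(Z-x)/Z$ has the form $\nu([x,Z])$. The Foster–Greer–Thorbecke indices correspond to $H=s$, and the Shorrocks index to $H=2s-s^2$. The Kakwani index of order $a\ge1$, which is Sen's index for $a=1$, has

$$w_{n,j}=\frac{q_n(q_n-j+1)^a}{n\sum_{l\le q_n}l^a},\qquad H(s,p)=p\big(1-(1-s/p)^{a+1}\big).$$

For this index, (P) follows from $\sum_{l\le m}l^a=m^{a+1}/(a+1)+O(m^a)$.

At date $i$, define

$$\phi_i(x)=\int\Big[\partial_sH\cdot\big(\mathbf 1_{(x\le y)}-F_i(y)\big)+\partial_pH\cdot\big(\mathbf 1_{(x\le Z)}-F_i(Z)\big)\Big]\nu(dy),$$

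the derivatives being taken at $(F_i(y),F_i(Z))$. In Section 2 we now take $\phi=\phi_2(Y)-\phi_1(X)$, and we take for $\lambda_i$ the sum of the Lebesgue measure, of $\nu$ and of the unit mass at $Z$.

**Lemma 6.** *The statistic $T_n^J=\sqrt n(\Delta J_n-\Delta J)$ satisfies $|T_n^J-\mathbb G_n(\phi)|\le CQ_n$.*

*Proof.* Exchanging sum and integral in (P) gives, with or without ties,

$$J_n(i)=\int H(\mathbb F_{n,i}(y),\mathbb F_{n,i}(Z))\,\nu(dy)+O(1/n).$$

If $\mathbb F_{n,i}(Z)\ge F_i(Z)/2$, Taylor's formula gives

$$|J_n(i)-J(i)-\mathbb P_n(\phi_i)|\le C\big(\|\mathbb P_n(\eta)\|^2+1/n\big).$$

Otherwise $\|\mathbb P_n(\eta)\|\ge F_i(Z)/2$, and the same inequality holds because its left side is bounded. $\square$

### 4.2. The joint law and the ratio

Let $\Sigma$ be the covariance matrix of $(\phi,D)$. When $\theta\ne0$, put

$$R=\frac{\Delta J}{\Delta GI},\qquad \tilde R_n=\frac{\Delta J_n}{\widetilde{\Delta GI}_n},\qquad \sigma_R^2=\frac{\mathbb E(\phi-RD)^2}{\theta^2}.$$

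**Theorem 4.** *Assume (H) and (P).*

*(a) If $\Sigma$ is nonsingular, Theorems 1 and 2 remain true with $\rho_n$ replaced by $\rho((T_n^J,T_n),\Sigma)$. Under (M$_\alpha$), moreover,*

$$\rho\big((T_n^J,\tilde T_n),\Sigma\big)\le Cn^{2-3\alpha/2}.$$

*(b) If $\Delta GI\ne0$ and $\sigma_R>0$, then*

$$\rho\big(\sqrt n(R_n-R),\sigma_R^2\big)+n^{-1/2}\le C(\delta_n+\tau_n+n^{-1/2}),$$

*and the two sides have the same order when $\Delta J\ne0$. Under (M$_\alpha$), moreover,*

$$\rho\big(\sqrt n(\tilde R_n-R),\sigma_R^2\big)\le Cn^{2-3\alpha/2}.$$

*Proof.* (a) By Lemmas 1 and 6, the couples satisfy the hypotheses of Lemma 4 with $d=2$. This gives the upper bounds. The lower bounds are inherited from the second coordinate, because strips are convex.

(b) When $\Delta GI_n\ne0$,

$$\sqrt n(R_n-R)=\frac{T_n^J-RT_n}{\theta+T_n/\sqrt n}.$$

On $E_0$, with $c_1$ small, Lemmas 1 and 6 give $|T_n|+|T_n^J|\le C(1+\|\mathbb G_n(\eta)\|+\sqrt n|u|)$. For large $n$ the denominator is then at least $|\theta|/2$ in absolute value. Replacing it by $\theta$ costs $O((|T_n|+|T_n^J|)^2/\sqrt n)$. Thus

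$$\sqrt n(R_n-R)=\theta^{-1}\mathbb G_n(\phi-RD)+O(Q_n+\sqrt n\,u^2),$$

and Lemma 4(i) applies.

Likewise, on the event of Lemma 4(iii), $|\tilde T_n|+|T_n^J|\le C(1+\|\mathbb G_n(\eta)\|+|B_n|)$. Hence

$$\sqrt n(\tilde R_n-R)=\theta^{-1}(T_n^J-R\tilde T_n)+O(Q_n+B_n^2/\sqrt n),$$

and Lemmas 1(c), 6 and 4(iii) give the bound for $\tilde R_n$.

It remains to prove the lower bound when $R\ne0$. The statistic $T=T_n-T_n^J/R$ satisfies the hypothesis of Lemma 5, with $L=D-\phi/R$ and $s^2=\theta^2\sigma_R^2/R^2$. On $\Omega_n$, Lemma 1(a) shows that $b=\Delta GI_n/\theta$ is positive, and

$$-\frac\theta R\sqrt n(R_n-R)=\frac Tb.$$

For $f\in\mathcal F$, $b>0$ and real $y$,

$$|f(y/b)-f(y)|\le|\arctan(y/b)-\arctan y|\le C\,\frac{|b-1|}{1+|y|}.$$

Indeed, the derivative of $\arctan(y/b)$ in $b$ is bounded in absolute value by $|y|^{-1}\wedge(2b)^{-1}$, and the case $|y|\le1$, $b<1/2$ is trivial.

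Now $|b-1|=|T_n|/(|\theta|\sqrt n)$ and $|T_n|\le|T|+|T_n^J/R|$. So, on $\Omega_n$,

$$|f(T/b)-f(T)|\le C(1+|T_n^J|)/\sqrt n.$$

By Lemma 6, $\mathbb E|T_n^J|\le C$. Since $\mathbb P(\Omega_n^c)\le C/n$, we obtain

$$\varrho(T,s^2)\le\pi\,\rho\big(\sqrt n(R_n-R),\sigma_R^2\big)+Cn^{-1/2}.$$

Lemma 5 concludes the proof. $\square$

## 5. Final comments

For bounded incomes, all the errors studied here are $O(n^{-1/2})$. Beyond that case, Theorems 1 and 4 give their exact order when the Gini index changes, and Theorem 3 gives the best uniform order that any estimator can reach. Taking $X^{(2)}$ constant in Theorem 1(b) also settles the case of one date. A Gini index with finite positive limiting variance has error $O(n^{-1/2})$ exactly when the income has a third moment.

The results have some limits. With infinite income variance, (H) requires $a_2Y-a_1X$ to be square integrable, so the top incomes must move almost proportionally, in a specific ratio. The constants in Theorems 1, 2 and 4 depend on the law. When $\Delta GI=0$, we obtain matching bounds only under the extra assumptions of Theorem 2(b). Finally, the statistics are compared with the normal law having the true limiting variance, and their Studentized versions are not treated.
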